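\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}

\begin{document}
\title{Diminishing Differences Are a Sharp Threshold for Perpetually Proportional Assignments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Sharp Threshold for Perpetually Proportional Assignments}
\institute{}
\maketitle

\begin{abstract}
The same $n$ ranked items are handed out every day to $n$ players, one item each. Adams and Segal-Halevi looked for a schedule that is \emph{proportional up to one item (PROP1)} after every day, for all valuations consistent with the ranking. Their results give such a schedule for $n\leq 12$ and rule it out for $n>108$.

We show that the obstacle disappears for valuations with \emph{diminishing differences}, in which the gaps between consecutive items do not grow down the ranking. For every $n$ we construct one cyclic latin square that is PROP1 for all such valuations simultaneously. The guarantee holds in every window of consecutive days, wherever it starts.

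The assumption is sharp. If a gap may exceed an earlier gap by a factor $L$, where $1\leq L=O(1)$, then the least $c$ for which PROP$c$ can be guaranteed after every day is $\Theta(1+(L-1)\sqrt{\log n})$, and the same latin square attains this order.

Finally, proportionality cannot be upgraded to envy-freeness. For $n\geq 273$, no schedule is envy-free up to one item after each of the first ten days for all nonnegative valuations with diminishing differences.
\end{abstract}

\section{Introduction}
A market has $n$ vendors and a row of $n$ stalls, which are reassigned every morning. Everyone prefers a stall near the entrance, but the manager does not know by how much. She would like to publish one timetable, such that no vendor ever falls more than one stall's worth behind a fair share.

Adams and Segal-Halevi \cite{AS} studied this problem through balance conditions on latin squares. Their results imply that the manager can succeed with at most $12$ vendors, and must fail with more than $108$. They closed with two directions: a guarantee up to a constant number of items for all $n$, and a guarantee for every stretch of consecutive days, rather than only for stretches that begin on the first day.

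The manager may, however, know one more thing. Moving from the first stall to the second hurts at least as much as moving from the fiftieth to the fifty-first. This property is called \emph{diminishing differences} \cite{SHA}. It holds for Borda scores, and for harmonic, geometric and lexicographic values. We show that under this assumption both directions have a positive answer, with a single item and for every $n$ (Theorem~\ref{thm:main}). If the assumption is relaxed by any fixed factor larger than $1$, the number of items needed jumps from $1$ to $\Theta(\sqrt{\log n})$ (Theorem~\ref{thm:threshold}).

Section~\ref{sec:setting} contains the definitions and Section~\ref{sec:windows} the construction. Sections~\ref{sec:threshold} and~\ref{sec:envy} show the limits of the result, first for more general valuations and then for a stronger fairness notion. Open questions are in Section~\ref{sec:open}. Section~\ref{sec:related} describes earlier work and the ideas that we take from it.

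\section{Setting}
\label{sec:setting}
We follow the model of \cite{AS}. There are $n$ players, and the items are $[n]=\{1,\ldots,n\}$, from best to worst. A \emph{repeated assignment} is a sequence of bijections between players and items, one per \emph{day}. A \emph{window} is a nonempty finite set $W$ of consecutive days. The \emph{bundle} $Z_i^W$ is the multiset of items that player $i$ receives during $W$. For $W=\{1,\ldots,t\}$ we write $Z_i^t$. The $j$-th best item of a bundle $Z$ is $Z[j]$.

A \emph{valuation} is a list of reals $v_1\geq\cdots\geq v_n$, extended additively to bundles.%
\footnote{In \cite{AS} the inequalities are strict. Allowing ties changes none of our results. Adding $\varepsilon(n+1-r)$ to each $v_r$ removes the ties and preserves the classes of Definition~\ref{def:dd}, and the fairness conditions survive the limit $\varepsilon\to0$.}
Its mean is $\bar v$, and its \emph{differences} are $d_m:=v_m-v_{m+1}$ for $m\in[n-1]$.

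\begin{definition}
\label{def:dd}
A valuation has \emph{diminishing differences (DD)} if $d_1\geq\cdots\geq d_{n-1}$. For $L\geq1$, it is \emph{$L$-DD} if $d_m\leq L\,d_l$ whenever $l<m$. Thus $1$-DD is the same as DD.
\end{definition}

\begin{definition}
Let $c\geq 1$ be an integer. A repeated assignment is \emph{PROP$c$ in a window $W$} for $v$ if each player $i$ can reach a value of at least $|W|\bar v$ by exchanging at most $c$ items of $Z_i^W$ for equally many items that other players received during $W$. It is \emph{perpetually PROP$c$} for $v$ if this holds for $W=\{1,\ldots,t\}$, for all $t\in[n]$.
\end{definition}
As in the proofs of \cite{AS}, copies of an item from different days are separate objects. So a player may take someone else's copy of item $1$ even if she has one already.

For a bundle $Z$ and $m\in[n]$, the surplus of top-$m$ items in $Z$ is
\[
D_m(Z):=\#\{\text{items of $Z$ that are at most $m$}\}-|Z|\,m/n .
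\]
Since $v_r=v_n+\sum_{m\geq r}d_m$, we have
\begin{equation}
\label{eq:value}
v(Z)-|Z|\bar v=\sum_{m=1}^{n-1}d_m D_m(Z).
\end{equation}

\begin{lemma}
\label{lem:swap}
Fix a repeated assignment, a window $W$ and a valuation $v$.

(a) If PROP$c$ holds in $W$, then $\sum_{m=1}^{n-1}d_m(D_m(Z_i^W)+c)\geq0$ for all $i$.

(b) If $\sum_{m=1}^{k}d_m(D_m(Z_i^W)+c)\geq0$ for all $i$ and all $k\in[n-1]$, then PROP$c$ holds in $W$.
\end{lemma}
\begin{proof}
(a) One exchange gains at most $v_1-v_n=\sum_m d_m$. Apply \eqref{eq:value}.

(b) Let $t=|W|$, and let $y_m$ be the number of items at most $m$ in $Z_i^W$. The other players hold $t-y_1$ copies of item $1$. Exchange the worst $\min\{c,t-y_1\}$ items of $i$ for such copies. The new bundle has $\min\{y_m+c,t\}$ items that are at most $m$. The indices $m\in[n-1]$ with $y_m+c<t$ form an initial segment $[k]$, possibly empty. The new surplus is $D_m(Z_i^W)+c$ for $m\leq k$, and $t-tm/n\geq0$ for $m>k$. Apply \eqref{eq:value} to the new bundle.
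\qed
\end{proof}

We will also use the following form of summation by parts:
\begin{equation}
\label{eq:abel}
u_1\geq\cdots\geq u_k\geq0 \ \text{ and }\ \sum_{m\leq l}a_m\geq0\ \text{ for all } l\leq k
\quad\Longrightarrow\quad \sum_{m\leq k}u_ma_m\geq0 .
\end{equation}

\section{Fairness in Every Window: Balance on Average}
\label{sec:windows}
The \emph{weak full-balance} condition of \cite{AS} requires $Z_i^t[j]\leq\floor{jn/t}+1$ for all $j\in[t]$. In our notation, it says that $D_m(Z_i^t)\geq-1$ for every $m$. By Lemma~\ref{lem:swap} it is equivalent to PROP1 for all valuations, and by \cite{AS} it cannot hold after every day when $n>108$. We ask instead that the surpluses be small on average over every top segment of the ranking.

\begin{definition}
A bundle $Z$ is \emph{balanced on average} if, for every $k\in[n]$,
\[
-1\leq \frac1k\sum_{m=1}^k D_m(Z)\leq 1 .
\]
\end{definition}

A permutation $\pi$ of $[n]$ defines a \emph{rotation}. This is the infinite repeated assignment in which player $i$ gets item $\pi(i+s-1)$ on day $s$, where the argument is taken modulo $n$. Any $n$ consecutive days of a rotation form a latin square.

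\begin{theorem}
\label{thm:main}
For every $n$ there is an explicit permutation $\pi_n$ whose rotation gives every player, in every window $W$, a bundle that is balanced on average. For every DD valuation $v$, this rotation is PROP1 in every window, and
\begin{equation}
\label{eq:twosided}
\bigl|\,v(Z_i^W)-|W|\bar v\,\bigr|\leq v_1-v_n\qquad\text{for all $i$ and $W$.}
\end{equation}
\end{theorem}

No smaller constant factor on the right of \eqref{eq:twosided} works for all $n$. Indeed, for $v=(1,0,\ldots,0)$, after $n-1$ days of any schedule some player has value $0$, while her share is $1-1/n$.

\subsection{The construction}
Define points $x_1,x_2,\ldots\in[0,1)$ by $x_1=0$ and
\begin{equation}
\label{eq:x}
x_{2P+1-r}=x_r+\frac1{2P}\qquad\text{for } P=1,2,4,8,\ldots \text{ and } r\in[P].
\end{equation}
The sequence begins $0,\frac12,\frac34,\frac14,\frac38,\frac78,\frac58,\frac18$. It is the van der Corput sequence in Gray-code order \cite{AnS}. For each power of two $P$, the points $x_1,\ldots,x_P$ are the multiples of $1/P$ in $[0,1)$.

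We define $\pi_n$ recursively. Let $P$ be the largest power of two with $P\leq n$, and let $n'=n-P$, so that $n'<P$.
\begin{itemize}
\item Each item $r\leq P$ goes to position $\floor{nx_r}+1$. These positions are distinct, as $n\geq P$.
\item The other $n'$ positions are called \emph{holes}. From left to right, they receive the items $P+\pi_{n'}(1),\ldots,P+\pi_{n'}(n')$.
\end{itemize}
Table~\ref{tab:example} shows two examples.

\begin{table}
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
1&7&6&5&4&3&2\\
4&3&2&1&7&6&5\\
6&5&4&3&2&1&7\\
2&1&7&6&5&4&3\\
3&2&1&7&6&5&4\\
5&4&3&2&1&7&6\\
7&6&5&4&3&2&1\\
\hline
\end{tabular}
\qquad\qquad
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
1&8&7&6&5&4&3&2\\
5&4&3&2&1&8&7&6\\
7&6&5&4&3&2&1&8\\
3&2&1&8&7&6&5&4\\
4&3&2&1&8&7&6&5\\
8&7&6&5&4&3&2&1\\
6&5&4&3&2&1&8&7\\
2&1&8&7&6&5&4&3\\
\hline
\end{tabular}
\end{center}
\caption{The rotations of $\pi_7=(1,4,5,2,6,3,7)$ and $\pi_8=(1,8,4,5,2,7,3,6)$. Rows are items, columns are days, and entries are players.\label{tab:example}}
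\end{table}

\subsection{Folding a valuation}
The analysis starts from one observation: if we pair the best item with the worst, the second best with the second worst, and so on, then the pairs again have diminishing differences.

\begin{lemma}[Folding lemma]
\label{lem:fold}
Let $P$ be a power of two, and let $v$ be a DD valuation on $[P]$. For $r\in[P]$, put $s_r:=\sum_{q\leq P:\ x_q<x_r}(v_q-\bar v)$. Then $0\leq s_r\leq v_1-v_r$.
\end{lemma}
\begin{proof}
The case $P=1$ is trivial. Assume the claim for $P$, and let $v$ be a DD valuation on $[2P]$. For $r\in[P]$, put $r^*=2P+1-r$ and $u_r=v_r+v_{r^*}$. The differences $u_r-u_{r+1}=d_r-d_{2P-r}$ are nonnegative and nonincreasing in $r\in[P-1]$. So $u$ is a DD valuation on $[P]$, with mean $2\bar v$. In particular,
\begin{equation}
\label{eq:lowerhalf}
v_{2P}\leq v_{r^*}\leq v_{P+1}\leq u_P/2\leq\bar v .
\end{equation}

By \eqref{eq:x}, sorting $[2P]$ by $x$ lists the pairs $(r,r^*)$ one after another, in the order of $x_r$. So for $r\leq P$, the sum $s_r$ is the same for $v$ and for $u$. By induction, $0\leq s_r\leq u_1-u_r$. Also $s_r+u_r-2\bar v\geq0$, since this is either the sum before the next pair or the total sum $0$. Using \eqref{eq:lowerhalf}, we get
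\begin{align*}
s_r&\leq v_1-v_r+(v_{2P}-v_{r^*})\leq v_1-v_r,\\
s_{r^*}&=s_r+v_r-\bar v\geq s_r+u_r-2\bar v\geq0,\\
s_{r^*}&\leq u_1-u_r+v_r-\bar v= v_1-v_{r^*}+(v_{2P}-\bar v)\leq v_1-v_{r^*}.
\end{align*}
These are the required bounds for $2P$.
\qed
\end{proof}

Let $h_k(r):=\max\{k+1-r,0\}$. This is a DD valuation, and the items $1,\ldots,k$ have total value $T_k:=k(k+1)/2$. For $\theta\in[0,1]$, define
\[
E_m(\theta):=\#\{r\leq m: x_r<\theta\}-\theta m,
\qquad
g_k(\theta):=\sum_{m=1}^kE_m(\theta)=\sum_{r:\,x_r<\theta}h_k(r)-\theta T_k .
\]

\begin{lemma}
\label{lem:g}
(a) $0\leq g_k(x_r)\leq k-h_k(r)$ for all $k,r\geq1$.

(b) $0\leq g_k(\theta)\leq k$ for all $k\geq 1$ and $\theta\in[0,1]$.

(c) If $P\geq2$ is a power of two and $r\in[P]$, then $g_P(x_r)=\max\{0,\,r-\frac{P+1}2\}$.
\end{lemma}
\begin{proof}
(a) Apply Lemma~\ref{lem:fold} to $h_k$ on $[P]$, for a power of two $P\geq\max\{k,r\}$. The mean is $T_k/P$, and exactly $Px_r$ items precede $r$, so $s_r=g_k(x_r)$.

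(b) We have $g_k(0)=g_k(1)=0$. For $\theta>0$, take a power of two $P\geq k$ and the item $r\leq P$ with $x_r<\theta\leq x_r+1/P$. Then
$g_k(x_r+1/P)\leq g_k(\theta)\leq g_k(x_r)+h_k(r)$.
The point $x_r+1/P$ is either $1$ or some $x_q$, so (a) gives both bounds.

(c) Sorted by $x$, the items of $[P]$ come in pairs $(q,P+1-q)$ with $q\leq P/2$. Each pair has $h_P$-value $P+1=2T_P/P$. Hence $g_P(x_q)=0$, and for $r=P+1-q$ we get $g_P(x_r)=h_P(q)-\frac{P+1}2=r-\frac{P+1}2$.
\qed
\end{proof}

\subsection{Arbitrary $n$}
Let $D_m(t)$ be the surplus $D_m$ of the bundle $\{\pi_n(1),\ldots,\pi_n(t)\}$, for $0\leq t\leq n$. Primes will denote the corresponding quantities for $\pi_{n'}$.

An item $r\leq P$ is in one of the first $t$ positions if and only if $x_r<t/n$. There are $\ceil{Pt/n}$ such items, so the number of holes among these positions is $t':=\floor{n't/n}$. Put
\[
\varphi:=n't/n-t'=\ceil{Pt/n}-Pt/n\in[0,1).
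\]
Counting the two kinds of items separately gives
\begin{equation}
\label{eq:rec}
\begin{aligned}
D_m(t)&=E_m(t/n) &&\text{for } m\in[P],\\
D_{P+m}(t)&=D'_m(t')+\varphi\,(1-m/n') &&\text{for } m\in[n'].
\end{aligned}
\end{equation}
For the second line, the items at most $P$ contribute $\varphi$, and the holes contribute $D'_m(t')+m(t'/n'-t/n)=D'_m(t')-\varphi m/n'$.

For $k\in[n]$, let $V_k(t):=\sum_{s\leq t}h_k(\pi_n(s))$, which is nondecreasing in $t$. Define
\[
G_k(t):=\sum_{m=1}^kD_m(t)=V_k(t)-\frac tnT_k,
\qquad
H_k(\theta):=V_k(\floor{n\theta})-\theta T_k .
\]
We need part (i) of the next proposition. Parts (ii) and (iii) keep rounding errors from accumulating along the recursion.

\begin{proposition}
\label{prop:prefix}
Let $P$ be the largest power of two with $P\leq n$. For every $k\in[n]$:
\begin{enumerate}
\item[(i)] $0\leq G_k(t)\leq k$ for $0\leq t\leq n$.
\item[(ii)] $H_k(x_r)\leq k-h_k(r)$ for $r\in[P]$.
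\item[(iii)] $H_k(x_r)\leq\min\{r-1,\frac{Q-1}2\}$ for every power of two $Q>n$ and every $r\in[Q]$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use induction on $n$.

\paragraph{\textbf{Step 1: Parts (i) and (ii) imply (iii).}}
Note that $Q\geq2P$.

\underline{Case \#1:} $r\leq P$. By (ii), $H_k(x_r)\leq r-1\leq P-1\leq\frac{Q-1}2$.

\underline{Case \#2:} $P<r\leq2P$. Let $q=2P+1-r$, so that $x_r=x_q+\frac1{2P}$. As $n<2P$, we have $\floor{nx_r}\leq\floor{nx_q}+1$, and the right side is the position of item $q$. By (ii) for $q$,
\[
H_k(x_r)\leq H_k(x_q)+h_k(q)-\frac{T_k}{2P}\leq\sum_{m=1}^k\Bigl(1-\frac m{2P}\Bigr)\leq\frac{2P-1}2 .
\]
This is at most $r-1$ and at most $\frac{Q-1}{2}$.

\underline{Case \#3:} $r>2P$. Then $Q\geq4P$. By (i), $H_k(x_r)\leq G_k(\floor{nx_r})\leq k\leq2P-1$, which suffices.

\paragraph{\textbf{Step 2: Parts (i) and (ii) for $k\leq P$.}}
Here the holes have $h_k$-value $0$. So $G_k(t)=g_k(t/n)$ and $H_k(x_r)\leq g_k(x_r)$, and Lemma~\ref{lem:g} gives both parts. This settles the case $n=P$, including the base $n=1$.

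From now on, $k=P+j$ with $j\in[n']$. In particular, $P\geq2$.

\paragraph{\textbf{Step 3: Part (ii) for $k>P$.}}
We have $h_k(q)=h_P(q)+j$ for $q\leq P$, and $h_k(P+q)=h_j(q)$, and $T_k=T_P+jP+T_j$.

Consider the first $\floor{nx_r}$ positions. They include at most $\floor{n'x_r}$ holes. Every item $q\leq P$ in these positions is one of the $Px_r$ items of $[P]$ with $x_q<x_r$. Therefore
\begin{align*}
H_k(x_r)&\leq\sum_{q:\,x_q<x_r}h_P(q)+jPx_r+V'_j(\floor{n'x_r})-x_r(T_P+jP+T_j)\\
&=g_P(x_r)+H'_j(x_r).
\end{align*}
Apply Lemma~\ref{lem:g}(c) to the first term, and part (iii) for $n'$, with $Q=P$, to the second:
\[
H_k(x_r)\leq\max\Bigl\{0,\ r-1-\frac{P-1}2\Bigr\}+\min\Bigl\{r-1,\ \frac{P-1}2\Bigr\}=r-1=k-h_k(r).
\]

\paragraph{\textbf{Step 4: Part (i) for $k>P$.}}
Summing \eqref{eq:rec} gives
\begin{equation}
\label{eq:G}
G_k(t)=g_P(t/n)+G'_j(t')+\varphi\sum_{m=1}^j\Bigl(1-\frac m{n'}\Bigr).
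\end{equation}
All three terms are nonnegative, by Lemma~\ref{lem:g}(b) and induction. For the upper bound we may assume $t\geq1$.

\underline{Case \#1:} position $t$ holds an item $r\leq P$. Then $t=\floor{nx_r}+1>nx_r$. By Step~3, $G_k(t)\leq H_k(x_r)+h_k(r)\leq k$.

\underline{Case \#2:} position $t$ is a hole. Then $t'=\floor{n'(t-1)/n}+1>n'(t-1)/n$, so $\varphi<n'/n$. The least multiple of $1/P$ that is at least $t/n$ is $y=t/n+\varphi/P$. By Lemma~\ref{lem:g}(c) and $g_P(1)=0$,
\[
g_P(t/n)=g_P(y)+\varphi\frac{T_P}P\leq\frac{P-1}2+\varphi\frac{P+1}2 .
\]
In \eqref{eq:G}, the second term is at most $j$ by induction, and the third is at most $\varphi\frac{n'-1}2$. Hence
\[
G_k(t)\leq\frac{P-1}2+j+\frac{\varphi n}2<\frac{P-1+n'}2+j<P+j=k .
\]
This completes the induction.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
A bundle $Z=Z_i^W$ is a block of consecutive terms in the periodic extension of $\pi_n$. A full period has zero surplus for every $m$. So there are $t_1,t_2\in\{0,\ldots,n-1\}$ such that
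\begin{equation}
\label{eq:window}
D_m(Z)=D_m(t_2)-D_m(t_1)\qquad\text{for all } m\in[n].
\end{equation}
By Proposition~\ref{prop:prefix}(i), $Z$ is balanced on average. That is, both sequences $1+D_m(Z)$ and $1-D_m(Z)$ have nonnegative partial sums. If $v$ is DD, then \eqref{eq:abel} gives $\sum_{m\leq k}d_m(1\pm D_m(Z))\geq0$ for all $k\in[n-1]$. Now PROP1 follows from Lemma~\ref{lem:swap}(b), and \eqref{eq:twosided} follows from \eqref{eq:value}.
\qed
\end{proof}

Adams and Segal-Halevi observed that one cannot always give each player one of the top $\ceil{n/t}$ items in every $t$ consecutive days, and asked for a weaker variant that can be guaranteed. Theorem~\ref{thm:main} contains such a variant, which makes no reference to valuations. We do not claim that its constant is optimal.

\begin{corollary}
In the rotation of $\pi_n$, each player receives one of the top $\floor{2n/t}$ items in every window of $t\leq n$ days.
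\end{corollary}
\begin{proof}
Let $k=Z[1]-1$, where $Z$ is her bundle. If $k=0$ we are done. Otherwise $-k\leq\sum_{m\leq k}D_m(Z)=-tk(k+1)/(2n)$, so $k+1\leq2n/t$.
\qed
\end{proof}

\begin{remark}
(a) The PROP1 guarantee extends to players with different rankings and different DD valuations, by reading the entries as picking turns, as in \cite{AS}. Fix a player and number the items by her ranking. When she picks $r$-th, she gets an item at most $r$. So each $D_m$ can only increase, and the hypothesis of Lemma~\ref{lem:swap}(b) still holds for her.

(b) For chores it is natural to assume \emph{increasing} differences \cite{SHA}. In that case $r\mapsto-v_{n+1-r}$ is DD, so the rotation of $n+1-\pi_n$ satisfies \eqref{eq:twosided}. For such valuations we claim only this additive bound.
\end{remark}

\section{Beyond Diminishing Differences: A Sharp Threshold}
\label{sec:threshold}
Suppose the differences are only approximately diminishing. Does a constant number of items still suffice? It does not, even if all differences are within one percent of each other.

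Let $c(n,L)$ be the least integer $c\geq1$ such that some repeated assignment is perpetually PROP$c$ for all $L$-DD valuations. Put $B_n:=\sqrt{1+\frac32\log_2n}$.

\begin{theorem}
\label{thm:threshold}
There is an absolute constant $\kappa>0$ such that, for all $n\geq2$ and $L\geq1$,
\[
\frac{L-1}{2L}\Bigl(\kappa\sqrt{\log n}-2\Bigr)\leq c(n,L)\leq\ceil{1+4(L-1)(B_n+1)} .
\]
The lower bound needs only valuations whose differences all lie in $\{1,L\}$. The upper bound is guaranteed by the rotation of $\pi_n$ in every window. In particular, for each fixed $L_0$, we have $c(n,L)=\Theta(1+(L-1)\sqrt{\log n})$ uniformly in $1\leq L\leq L_0$.
\end{theorem}

Theorem~\ref{thm:main} relies on cancellation between positive and negative surpluses. When $L>1$, a valuation can give extra weight to the negative ones, so their absolute size matters. We bound this size from below by a classical theorem, and from above by a lemma on our construction.

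\begin{lemma}[Hal\'asz \cite{H}]
\label{lem:halasz}
There is an absolute constant $\kappa>0$ such that every set $X$ of $n\geq2$ points in $[0,1)^2$ satisfies
\[
\int_0^1\!\!\int_0^1\Bigl|\,\bigl|X\cap([0,\alpha)\times[0,\beta))\bigr|-n\alpha\beta\,\Bigr|\,d\alpha\,d\beta\geq\kappa\sqrt{\log n}.
\]
\end{lemma}

\begin{lemma}
\label{lem:L1}
In the rotation of $\pi_n$, every bundle $Z=Z_i^W$ satisfies $\sum_{m\leq k}|D_m(Z)|\leq4(B_n+1)k$ for all $k\in[n]$.
\end{lemma}
\begin{proof}
For a power of two $P$, let $A(P):=\sup_\theta\sum_{m\leq P}E_m(\theta)^2$. Extend $E_m$ and $g_k$ with period $1$, and put $E_0=g_0=0$. Fix $\theta\in[0,1]$ and let $\eta=\theta-\frac1{2P}$.

Let $0\leq m<P$. By \eqref{eq:x}, the number of items $r\in(2P-m,2P]$ with $x_r<\theta$ is $E_m(\eta)+\eta m$. This also holds when $\eta<0$, since then both quantities vanish. Hence
\[
E_{2P-m}(\theta)=b_m-E_m(\eta),\qquad\text{where } b_m:=E_{2P}(\theta)+\frac m{2P}.
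\]
As $E_{2P}(\theta)=\ceil{2P\theta}-2P\theta$, we have $0\leq b_m\leq\frac32$. Summation by parts and Lemma~\ref{lem:g}(b) give
\[
\sum_{m=0}^{P-1}b_mE_m(\eta)=b_{P-1}\,g_{P-1}(\eta)-\frac1{2P}\sum_{k=1}^{P-2}g_k(\eta)\geq-\frac P4 .
\]
So $\sum_{m=0}^{P-1}E_{2P-m}(\theta)^2\leq\frac94P+\frac12P+A(P)$, and $A(2P)\leq2A(P)+3P$. Since $A(1)\leq1$, we get $A(P)\leq PB_P^2$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:L1dyadic}
\sum_{m\leq P}|E_m(\theta)|\leq PB_P\qquad\text{for every power of two $P$.}
\end{equation}

Now write $n=P+n'$ as in the construction. By \eqref{eq:rec}, \eqref{eq:L1dyadic} and induction on $n$,
\[
\sum_{m\leq n}|D_m(t)|\leq PB_n+n'(B_n+1)+n'/2\leq n(B_n+1).
\]
If $k>P$ then $n<2k$, so $\sum_{m\leq k}|D_m(t)|\leq2k(B_n+1)$. If $k\leq P$, the same bound follows from \eqref{eq:rec} and \eqref{eq:L1dyadic}, applied to the power of two in $[k,2k)$. Finally, use \eqref{eq:window}.
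\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:threshold}]
We treat the two bounds separately.

\paragraph{\textbf{Step 1: The upper bound.}}
Let $c=\ceil{1+4(L-1)(B_n+1)}$, let $v$ be $L$-DD, and let $Z=Z_i^W$ be a bundle in the rotation of $\pi_n$. The sequence $u_m:=\min_{l\leq m}d_l$ is nonincreasing, and $u_m\leq d_m\leq Lu_m$. Therefore
\[
d_m\bigl(D_m(Z)+c\bigr)\geq u_m\bigl(D_m(Z)+c-(L-1)|D_m(Z)|\bigr).
\]
By Theorem~\ref{thm:main} and Lemma~\ref{lem:L1}, the factors multiplying $u_m$ have nonnegative partial sums. So PROP$c$ follows from \eqref{eq:abel} and Lemma~\ref{lem:swap}(b).

\paragraph{\textbf{Step 2: The lower bound.}}
Take any repeated assignment, not necessarily a latin square, that is perpetually PROP$c$ for all valuations with differences in $\{1,L\}$. All these valuations are $L$-DD.

For a player $i$ and a day $t\in[n]$, choose $d_m=L$ if $D_m(Z_i^t)<0$, and $d_m=1$ otherwise. Since $D_n=0$, Lemma~\ref{lem:swap}(a) gives
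\[
\sum_{m\leq n}D_m(Z_i^t)-(L-1)\sum_{m\leq n}\max\{-D_m(Z_i^t),0\}\geq-cLn .
\]
Each day is a bijection, so $\sum_iD_m(Z_i^t)=0$ for all $t$ and $m$. Thus, over all players, the negative parts make up half of the absolute values. Summing over $i$ and $t$, we obtain
\begin{equation}
\label{eq:sumL1}
\frac{L-1}2\sum_{i,t,m\in[n]}|D_m(Z_i^t)|\leq cLn^3 .
\end{equation}

Fix $i$, and let $z_s$ be her item on day $s$. Let $X$ consist of the $n$ points $(\frac{s-1}n,\frac{z_s-1}n)$ for $s\in[n]$. Suppose $\alpha\in(\frac{t-1}n,\frac tn]$ and $\beta\in(\frac{m-1}n,\frac mn]$. Then the points of $X$ in $[0,\alpha)\times[0,\beta)$ correspond to the items at most $m$ in $Z_i^t$, and $|n\alpha\beta-tm/n|\leq2$. By Lemma~\ref{lem:halasz},
\[
\sum_{t,m\in[n]}|D_m(Z_i^t)|\geq n^2\bigl(\kappa\sqrt{\log n}-2\bigr).
\]
Substituting this into \eqref{eq:sumL1} gives the lower bound.
\qed
\end{proof}

\section{Beyond Proportionality: Envy-Freeness}
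\label{sec:envy}
Let $v$ be a nonnegative valuation shared by all players. The allocation after day $t$ is \emph{envy-free up to one item (EF1)} if $v(Z_i^t)\geq v(Z_j^t)-v_{Z_j^t[1]}$ for all players $i,j$.

If $v$ is known in advance, a greedy schedule is EF1 after every day \cite{AS,BB}. If $v$ is unknown but DD, then \eqref{eq:twosided} keeps all envy at most $2(v_1-v_n)$. One might therefore hope for a single schedule that is EF1 for all DD valuations. For large $n$ there is none.

\begin{theorem}
\label{thm:envy}
For $n\geq273$, no repeated assignment is EF1 after each of the days $1,\ldots,10$ for all nonnegative DD valuations.
\end{theorem}
\begin{proof}
Suppose that there is one, and put $a_t:=\floor{n/t}$. We use only the valuations $h_k$.

\paragraph{\textbf{Step 1: Three consequences of EF1.}}
If some player holds two items at most $k$, then EF1 for $h_k$ forces every player to hold at least one. After day $t$ there are $tk$ copies of such items. So for $2\leq t\leq10$:
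\begin{enumerate}
\item[(A)] After day $t$, nobody holds two items at most $a_t$. Otherwise there would be at least $n+1>ta_t$ copies.
\item[(B)] After day $t$, everybody holds an item at most $a_t+1$. Indeed, $t(a_t+1)>n$, so somebody holds two.
\end{enumerate}
Write $Z_i=Z_i^{10}$. For all players $i,j$ we also have
\begin{enumerate}
\item[(C)] $Z_i[1]+Z_i[2]\leq Z_j[2]+Z_j[3]$.
\end{enumerate}
To see this, take $k=Z_i[2]-1$. The $h_k$-value of $Z_i$ is $2(k+1)-Z_i[1]-Z_i[2]$. The $h_k$-value of $Z_j$ without its best item is at least $2(k+1)-Z_j[2]-Z_j[3]$.

\paragraph{\textbf{Step 2: One player has three good items.}}
Since $n\geq273$, we have $a_9-a_{10}\geq\frac{n-8}9-\frac n{10}\geq2$. Let $j$ be the player who gets item $a_{10}+2$ on day $9$. By (A) for $t=9$, all her earlier items exceed $a_9$. By (B) for $t=8$, one of them is at most $a_8+1$. By (B) for $t=10$, she gets an item at most $a_{10}+1$ on day $10$. Thus $Z_j[2]=a_{10}+2$ and $Z_j[3]\leq a_8+1$. By (C),
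\[
Z_i[1]+Z_i[2]\leq S:=a_8+a_{10}+3\qquad\text{for every player } i.
\]

\paragraph{\textbf{Step 3: Too many players need a second good item.}}
Consider the items $r$ with $S-a_6\leq r\leq a_{10}$. As $S-a_6>\frac n8+\frac n{10}-\frac n6+1>1$, there are $a_6-a_8-2$ such items. By (A) for $t=10$, their copies from days $1,\ldots,6$ belong to $6(a_6-a_8-2)$ different players, and each copy is its owner's best item.

By Step~2, each of these players has a second item that is at most $a_6$. By (A) for $t=6$, it arrives on some day $s\in\{7,8,9,10\}$. By (A) for $t=s$, it exceeds $a_s$. Hence
\[
6(a_6-a_8-2)\leq\sum_{s=7}^{10}(a_6-a_s),
\qquad\text{that is,}\qquad
2a_6+a_7+a_9+a_{10}-5a_8\leq12 .
\]
But the left side of the last inequality exceeds
\[
\Bigl(\frac13+\frac17+\frac19+\frac1{10}-\frac58\Bigr)n-5=\frac{157\,n}{2520}-5,
\]
which is more than $12$ for $n\geq273$.
\qed
\end{proof}

\section{Open Questions}
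\label{sec:open}
Theorem~\ref{thm:envy} leaves room for a slightly weaker envy guarantee. Is there, for every $n$, a schedule that is envy-free up to two items after every day, for all nonnegative DD valuations?

Two questions about proportionality also remain. For valuations with increasing differences, can the additive bound \eqref{eq:twosided} be strengthened to PROP1 in every window, for every $n$? And how does $c(n,L)$ behave when $L$ grows with $n$, where the two bounds of Theorem~\ref{thm:threshold} no longer match?

\section{Related Work}
\label{sec:related}

\paragraph{Balanced sequences of permutations.}
The closest work is that of Adams and Segal-Halevi \cite{AS}. From it we take the model, the exchange form of PROP$c$, and the reading of a latin square as a picking order. Their guarantees cover all valuations consistent with the ranking, but their PROP1 schedules are for $n\leq12$ and for windows that start on day $1$. For general $n$ they announce a preliminary bound of $O(\log n)$ items, and ask whether a constant suffices. Theorems~\ref{thm:main} and~\ref{thm:threshold} show that, among the classes $L$-DD with fixed $L$, a constant suffices exactly when $L=1$.

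\paragraph{Diminishing differences.}
Segal-Halevi, Hassidim and Aziz \cite{SHA} introduced this assumption for one-shot allocation. They characterize when one bundle is at least as good as another for all DD valuations, by comparing sums of the best ranks. Our use of the valuations $h_k$, and claim (C) in the proof of Theorem~\ref{thm:envy}, follow that characterization. Their algorithm is the back-and-forth round robin, which rests on the same pairing of early and late turns that we iterate in Lemma~\ref{lem:fold}. Their fairness guarantee concerns the final allocation only.

\paragraph{Repeated and temporal allocation.}
Igarashi et al.\ \cite{ILNN} and Cookson et al.\ \cite{CES} study repeated allocation without the constraint of one item per player per day. The latter prove, in their model, that ordinal EF1 after every day may be unattainable even with identical preferences. Theorem~\ref{thm:envy} gives an impossibility for repeated assignment that needs only DD valuations.

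\paragraph{Turn orders.}
Diaz \cite{D} compares fixed turn orders, such as the snake and Prouhet orders, for drafting from one pool of items of decreasing value. Arslan \cite{A} analyzes the adaptive rule in which the poorest player picks first. Our schedule is fixed in advance, and its guarantee is uniform over the number of players, the window and the DD valuation.

\paragraph{Discrepancy.}
The Gray-code ordering of digital sequences is due to Antonov and Saleev \cite{AnS}, who used it for fast generation. Using reflection to cancel discrepancy goes back to Davenport \cite{Da}, and the mean-square estimate in Lemma~\ref{lem:L1} is in that tradition. By Schmidt's theorem \cite{S}, for any sequence in $[0,1)$ the quantities $\sup_\theta|E_m(\theta)|$ are of order at least $\log m$ infinitely often. Lemma~\ref{lem:g}(b) shows that the running averages of $E_m(\theta)$ can nevertheless stay in $[0,1]$, and Proposition~\ref{prop:prefix} obtains the same range for permutations of every length. The factor $\sqrt{\log n}$ in our lower bound comes from Hal\'asz's theorem \cite{H}. Our part in that bound is the reduction from one-sided fairness.

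\end{document}
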